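# An Orthonormal Design-adapted Basis for Regression with Several Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

With one regressor, the order statistics of the design generate a Haar basis which is exactly orthonormal for the empirical measure. With several regressors the sample carries several incompatible orderings. We ask whether a single orthonormal basis can serve all of them, and show that it can. For fixed $d$ and $\eta>0$, every design of $N$ points in $\mathbb R^d$ has an orthonormal basis, depending only on the coordinatewise ranks, in which soft thresholding has risk $O(N^{-2/3+\eta})$ over balls of Hardy–Krause variation. For designs in the unit cube the same estimator attains $O(N^{-2\beta/(2\beta+s)+\eta})$ for sums of $\beta$-Hölder functions of $s$ variables, $0<\beta\le1$, without knowing $\beta$ or $s$. The risk is measured at the design points, and the errors are Gaussian, or independent with bounded moments of all orders. The constants do not depend on the design. The result is an existence theorem and provides no fast transform.

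**Key words:** additive models, Hardy–Krause variation, ideal risk, small-set expansion, stochastic design, Unbalanced Haar wavelets.

## 1 Introduction

Thresholding rests on a change of coordinates which keeps the noise white and makes the signal sparse ([DJ94], [Don]). For the model

$$Y_t=m(X_t)+Z_t,\qquad t=1,\dots,N, \tag{1}$$

with real regressors, Delouille, Franke and von Sachs [DFvS] obtain such coordinates from the sample itself. They build the Unbalanced Haar wavelets of [GS] on intervals between empirical quantiles. This basis is orthonormal for the empirical measure $\widehat F_N$ and uses only the ranks of the $X_t$. Functions of bounded variation are as sparse in it as on an equidistant grid.

Now let $X_t\in\mathbb R^d$. Each coordinate orders the sample and has its own Haar basis. *Is there one orthonormal basis of $L_2(d\widehat F_N)$ in which functions of bounded variation are sparse for all these orderings, and for their interactions, whatever the design?*

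For a product design one can use tensor products (see [Neu]), but these are not orthogonal for other designs. Multivariate systems which are orthonormal for the empirical measure were constructed by Kohler [Koh], whose work is the closest to ours; see also [GNC] and [LHM]. Each such system is attached to one recursive partition, and this can be costly. On a regular dyadic grid, an axis-parallel step can have order $N^{1-1/d}$ isotropic Haar coefficients of size $N^{-1/2}$, hence ideal risk of order at least $N^{-1/d}$. The bivariate lifting schemes of [DJvS] give up orthogonality.

The target rate is known from other methods. Constrained or penalised least squares attains $N^{-2/3}$ for additive functions of bounded variation ([ST]). It does so up to logarithms for Hardy–Krause balls ([FGS], [BvdL]). Wavelet methods for additive models are studied in [ZW] and [HSS]. We do not improve these rates. We show that, up to a factor $N^\eta$, the problem becomes diagonal after a rotation chosen before the responses are seen. To our knowledge this was not known for arbitrary designs even for additive functions of two regressors.

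The main step concerns a fixed number of arbitrary partitions of a finite set. We need the orthogonal projection onto the sum of their spaces of step functions to have small norm on $L_1$. For two partitions this is a question on electrical flows in a bipartite graph, and expansion of the graph is enough ([KM]). For three partitions, a sum of step functions can almost cancel and leave a small, irregular residual, even if every pair of partitions mixes well. We show that all such residuals can be controlled on a large part of any measure.

The proof adapts ideas from several fields: range trees ([Ben]), decomposition into small-set expanders ([ABS]), expander pruning ([SW]), the Weinberg–van Winter expansion of many-body spectral theory ([RS], Section XIII.5), and outlier removal by a monotone potential ([DV]).

Section 2 introduces the variation and the partitions. Section 3 states the main result and the proposition on which it rests. Sections 4 and 5 give the steps leading to that proposition. All proofs are in the appendix.

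## 2 Design-adapted partitions for several regressors

### 2.1 Variation on the design

Let $X_1,\dots,X_N$ be arbitrary points of $\mathbb R^d$. If they are random, all statements are conditional on them. We identify $L_2(d\widehat F_N)$ with $\mathbb R^N$ under $\langle f,g\rangle_N=N^{-1}\sum_tf_tg_t$, counting repeated points as different. Breaking ties by the index, we obtain $d$ total orderings of $\{1,\dots,N\}$.

An *orthant* is a set $O=\{x:x^i\le a^i,\ i=1,\dots,d\}$. On the design it is an intersection of $d$ initial segments. Put

$$V(m)=\min\Big\{\sum_O|c_O|:\ m=\sum_Oc_O1_O\ \text{ at the design points}\Big\}$$

and $\|m\|_\infty=\max_t|m(X_t)|\le V(m)$.

Suppose the design lies in $[0,1]^d$. On a product grid containing the design and $\mathbf 1=(1,\dots,1)$, the mixed forward differences of $m$ provide coefficients $c_O$. Hence $V(m)$ is at most $|m(\mathbf 1)|$ plus the Hardy–Krause variation of $m$. For an additive function the latter is the sum of the total variations of its components.

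### 2.2 Iterated quantile partitions

Let $\mu$ be a measure with support $\Omega\subset\{1,\dots,N\}$, and let $b\ge2$ be an integer. To *split* $R\subset\Omega$ along coordinate $i$, list its points in the $i$-th ordering. Mark the points at which the cumulative mass first reaches $k\mu(R)/b$, $k=1,\dots,b$. The marked points and the gaps between them form at most $2b$ intervals. Each is a single point or has mass at most $\mu(R)/b$.

For $\mathbf j=(j_1,\dots,j_d)$, let $\mathcal P_{\mathbf j}$ be the partition obtained from $\Omega$ by splitting all cells $j_1$ times along coordinate 1, then $j_2$ times along coordinate 2, and so on. It has at most $(2b)^{|\mathbf j|}$ cells, where $|\mathbf j|=\sum_i j_i$.

**Lemma 2.1** *For every orthant $O$ and $j\ge0$ there is a disjoint union $O_j\subset O$ of cells of the partitions $\mathcal P_{\mathbf j}$, $|\mathbf j|\le j$, with*
$$\mu(O\setminus O_j)\le(1+2bj)^{d-1}b^{-j}\mu(\Omega).$$

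## 3 Estimator and main result

### 3.1 Assumptions and main theorem

For an orthonormal basis $\psi_1,\dots,\psi_N$, the ideal risk at noise level $\varepsilon$ is

$$\mathcal R_\varepsilon(m)=\sum_{k=1}^N\min\{\langle m,\psi_k\rangle_N^2,\ \varepsilon^2\}.$$

**Theorem 3.1** *Let $d\ge1$ and $\eta>0$. There is a constant $C=C(d,\eta)$ with the following property. Every design of $N$ points in $\mathbb R^d$ has an orthonormal basis of $L_2(d\widehat F_N)$, depending only on $\eta$ and on the $d$ orderings, such that for all $m$ and all $\varepsilon>0$*

$$\mathcal R_\varepsilon(m)\le CN^\eta\Big(V(m)^{2/3}\varepsilon^{4/3}+\frac{V(m)\|m\|_\infty}{N}\Big). \tag{2}$$

Take the basis belonging to $\eta/2$, and let

$$\widehat m=\sum_k\operatorname{sgn}(\widehat\theta_k)(|\widehat\theta_k|-\lambda)_+\,\psi_k,\qquad\widehat\theta_k=\langle Y,\psi_k\rangle_N .$$

We assume that the errors in (1) are independent of the design, and that one of the following holds.

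**(A1)** The $Z_t$ are i.i.d. $\mathcal N(0,\sigma^2)$, and $\lambda=\sigma\sqrt{2\log N/N}$.

**(A2)** The $Z_t$ are independent and centred with $\mathcal E|Z_t|^p\le C_p$ for every $p$, and $\lambda=N^{-1/2+\eta/4}$.

**Corollary 3.2** *Assume (A1) or (A2), and let $H<\infty$. The following bounds hold with constants which depend neither on $N$ nor on the design.*

*(i) If $V(m)\le H$, then $\mathcal E\|\widehat m-m\|_N^2\le CN^{-2/3+\eta}$.*

*(ii) Let the design lie in $[0,1]^d$, and let $0<\beta\le1$ and $1\le s\le d$. Suppose $m=\sum_{|u|\le s}m_u$, where $m_u$ depends only on the coordinates in $u\subset\{1,\dots,d\}$, is bounded by $H$ and is $\beta$-Hölder with constant $H$. Then $\mathcal E\|\widehat m-m\|_N^2\le CN^{-2\beta/(2\beta+s)+\eta}$.*

Apart from $\eta$, these are the minimax exponents for regular designs ([DJ98], [Sto]).

### 3.2 Methodology for proving the main result

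Fix $L\ge1$ and $0<\tau<1$. From here to the end of Section 5, and in the corresponding proofs, constants depend only on $L$ and $\tau$, and $n$ exceeds such a constant. A quantity is *moderate* if it is at most $\exp((\log\log n)^C)$. The letter $\Lambda$ denotes moderate quantities and may change from line to line. Note that $\Lambda=n^{o(1)}$ and that $\Lambda^{C\log\log n}$ is moderate.

The letters $A,B$ denote nonempty subsets of $\{1,\dots,L\}$. Unmarked norms are $L_2$-norms or operator norms on $L_2$.

**Proposition 3.3** *Let $\mu$ be a measure on a finite set $\Omega$ with all atoms at least 1 and total mass at most $n$. Let $\mathcal P_1,\dots,\mathcal P_L$ be partitions with at most $M_1,\dots,M_L$ cells. Put $w=n^{-\tau}\mu(\Omega)$ and $M_B=\max_{i\in B}M_i$.*

*There is a measure $\nu\le\mu$ with $\nu(\Omega)\ge cw$, and for each $B$ a linear map $\Phi_B:L_2(\nu)\to\mathbb R^{p_B}$, such that $\Pi_B=\Phi_B^*\Phi_B$ is an orthogonal projection and:*

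*(i) $p_B\le\Lambda M_B$ and $\|\Phi_Bf\|_{\ell_1}\le\Lambda(M_B/w)^{1/2}\|f\|_{L_1(\nu)}$;*

*(ii) $\Pi_B$ has norm at most $\Lambda$ on $L_1(\nu)$ and on $L_\infty(\nu)$;*

*(iii) $\|(I-\Pi_B)\Pi_A\|\le n^{-10}$ for $A\subset B$, and $\|(I-\Pi_B)E_i\|\le n^{-10}$ for $i\in B$, where $E_i$ is conditional expectation given $\mathcal P_i$ under $\nu$.*

We apply this to the partitions of Section 2.2, with $b$ a small power of $N$, so that $L$ stays bounded. We subtract $\nu$ and repeat until the empirical measure is almost exhausted. The maps $\Phi_B$ then form a contraction which is almost isometric on functions of small variation. Its polar factor gives the basis.

## 4 Reducing to a well-mixed design

### 4.1 Expansion

Consider a measure $\nu$ on a finite set $S$, with atoms at least $1/n$ and total mass at most $n$. Let $\mathcal P_A$ be partitions of $S$ such that $\mathcal P_A$ refines $\mathcal P_B$ whenever $A\subset B$. The cells of $\mathcal P_A$ are called *$A$-cells*.

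We call this structure *expanding* if there are constants $C_0\ge1$ and $0<\kappa\le1$ such that

$$\nu(W\cap W')\le C_0\,\nu(W\cup W')\Big(\frac{\nu(W\cup W')}{\nu(R)}\Big)^\kappa \tag{3}$$

whenever $R$ is an $(A\cup A')$-cell, $W\subset R$ is a union of $A$-cells and $W'\subset R$ is a union of $A'$-cells.

**Lemma 4.1** *In the setting of Proposition 3.3 there is an expanding structure with $S\subset\Omega$, $\nu\le\mu$ and $\nu(S)\ge w/4$. Its partition $\mathcal P_{\{i\}}$ is the trace of $\mathcal P_i$ on $S$, and every $\{i\}$-cell has mass at least $w/(4LM_i)$.*

We shall have to delete further points. Call $S'\subset S$ *$\delta$-clean* if every cell, of any $\mathcal P_A$, which meets $S'$ has at most a fraction $\delta$ of its mass outside $S'$. For $\delta\le1/2$ the traces of the $\mathcal P_A$ on $S'$ are again expanding, with constant $16C_0$. Indeed, replacing traces by full cells multiplies $\nu(W\cup W')$ by at most 4.

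**Lemma 4.2** *In an expanding structure let $0<\delta\le2^{-L-2}/C_0$, $r=6/\kappa$ and $\delta_A=\delta^{r^{|A|}}$. Let a set $\Delta$ grow from $\emptyset$ by steps of two kinds, in any order.*

*(a) Add an arbitrary point, called a seed.*

*(b) Add an $A$-cell $R\not\subset\Delta$ with $\nu(R\cap\Delta)\ge\delta_A\nu(R)$, choosing $|A|$ as large as possible.*

*If the seeds have total mass $z$, then $\nu(\Delta)\le2^{L+1}\delta^{-2r^L}z$. When no step (b) is available, $S\setminus\Delta$ is $\delta$-clean.*

### 4.2 Operators which spread mass over a cell

Write $Kf(x)=\sum_yK(x,y)f(y)\nu(y)$, and let $|K|$ be the operator with kernel $|K(x,y)|$. We call $K$ *$B$-local* if $K(x,y)=0$ unless $x$ and $y$ lie in the same $B$-cell.

We write $K\in\mathcal L_B$ if $K$ is $B$-local with moderate norms on $L_1$ and $L_\infty$, and hence on $L_2$. We write $K\in\mathcal K_B$ if in addition, for some constant $\kappa'>0$,

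$$\langle1_U,|K|1_U\rangle\le\Lambda\,\nu(U)\big(\nu(U)/\nu(R)\big)^{\kappa'} \tag{4}$$

for all $B$-cells $R$ and all $U\subset R$. Both classes are closed under adjoints and under sums of boundedly many terms. Also $\mathcal L_A\subset\mathcal L_B$ for $A\subset B$. The first two rules below are only applied a bounded number of times in succession, so all constants remain uniform.

**Lemma 4.3** *In an expanding structure:*

*(i) $\mathcal K_B\mathcal L_B\subset\mathcal K_B$.*

*(ii) $\mathcal K_A\mathcal K_{A'}\subset\mathcal K_{A\cup A'}$.*

*(iii) If $K\in\mathcal K_B$, there is $k\le C\log\log n$ such that $\|K^kf\|_\infty\le\Lambda\nu(R)^{-1/2}\|f\|$ for every $f$ supported in a $B$-cell $R$.*

*(iv) If $K\in\mathcal K_B$ and $c>0$ is constant, then on each $B$-cell $K$ is within $c$ in norm of an operator of moderate rank.*

## 5 Construction of stable projections

### 5.1 Removing the small eigenvalues

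An $A$-local orthogonal projection $P$ is *flat* if $P(x,x)\le\Lambda/\nu(R)$ for all $A$-cells $R$ and $x\in R$. Then $|P(x,y)|\le\Lambda/\nu(R)$ as well. Thus $P\in\mathcal K_A$, and $P$ has rank at most $\Lambda$ on each cell.

**Definition 5.1** *Let $\mathcal D$ be a family of sets $A$ which contains the singletons and is closed under taking nonempty subsets. Let $\zeta=n^{-p}$ for a constant $p\ge1$. A stable system on $\mathcal D$ with tolerance $\zeta$ consists of flat $A$-local projections $P_A$, $A\in\mathcal D$, with $P_{\{i\}}=E_i$, such that none of the operators*

$$\Sigma_A=\sum_{A'\subset A}P_{A'},\qquad A\in\mathcal D,$$

*has an eigenvalue in $(\zeta,\gamma)$. Here $\gamma\le1$ and $1/\gamma$ is moderate. We denote by $\Pi_A$ the spectral projection of $\Sigma_A$ for $[\gamma,\infty)$.*

The range of $P_A$ for $|A|>1$ will contain the normalised residuals mentioned in the introduction, up to well-conditioned terms. The next three statements concern a stable system in an expanding structure.

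**Lemma 5.2** *For $B\in\mathcal D$, the operators $\Pi_B$, $\Sigma_B^{-1/2}\Pi_B$ and $\Sigma_B^+=\Sigma_B^{-1}\Pi_B$ belong to $\mathcal L_B$.*

**Lemma 5.3** *Let $B$ be minimal among the sets outside $\mathcal D$, and let $\Sigma=\sum_{A\subsetneq B}P_A$. There are moderate $q$ and $1/\gamma_1$ such that, on each $B$-cell, $\Sigma$ has at most $q$ eigenvalues in $(n\zeta,\gamma_1)$.*

These few eigenfunctions need not be flat. Deleting the points at which they are large changes the operator and its eigenfunctions. A potential argument shows that the process stops before much mass is lost.

**Proposition 5.4** *Let $B$ be as in Lemma 5.3, and let $\zeta\le n^{-5}$. There is a $\frac12$-clean set $S'$ with $\nu(S')\ge\nu(S)/2$ which carries a stable system on $\mathcal D\cup\{B\}$ with tolerance $n^4\zeta$.*

### 5.2 Concluding remarks

The basis is defined only at the design points, and we make no claim about the supports of its elements. The proof gives a very large constant $C(d,\eta)$ and no efficient algorithm. We do not know whether $N^\eta$ in (2) can be replaced by a power of $\log N$.

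The geometry of orthants enters only through Lemma 2.1. Proposition 3.3 holds for arbitrary partitions, for instance those defined by a fixed number of crossed categorical factors.

## 6 Appendix

**Proof of Lemma 2.1:**
Write $O$ as an intersection of $d$ initial segments, and give $\Omega$ the label 1. In each round, split every cell with label $i$ along coordinate $i$. Pieces outside the $i$-th segment are discarded. Pieces inside it receive the label $i+1$, or are accepted if $i=d$. At most one piece is cut by the segment, and it keeps the label $i$.

The pieces produced in round $j$ are cells of partitions with $|\mathbf j|=j$. After $j$ rounds the number of labelled cells is at most $\sum_{k<d}\binom jk(2b)^k\le(1+2bj)^{d-1}$. Accept or discard those which are single points, according to whether they lie in $O$. Each remaining one has mass at most $b^{-j}\mu(\Omega)$. Let $O_j$ be the union of the accepted cells. $\square$

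### 6.1 Proofs of the results of Section 4

**Proof of Lemma 4.1:**
For $S\subset\Omega$ let $\mathcal P_A(S)$ be the finest common coarsening of the traces on $S$ of the $\mathcal P_i$, $i\in A$. Put $\alpha=\tau2^{-L}$, $\pi_i=w/(2LM_i)$ and $h(t)=t-t\log t$. For $\nu\ge0$ on $S$ define

$$\Psi_S(\nu)=\sum_{x\in S}\mu(x)h\Big(\frac{\nu(x)}{\mu(x)}\Big)+\alpha\sum_A\sum_{R\in\mathcal P_A(S)}h(\nu(R))-\sum_i\pi_i\,\#\mathcal P_{\{i\}}(S).$$

Choose a pair $(S,\nu)$ which maximises this. It exists because $h$ is continuous, bounded above and tends to $-\infty$. Since $h'(0+)=\infty$, the measure $\nu$ is positive on $S$. Differentiation gives

$$\frac{\nu(x)}{\mu(x)}=\prod_A\nu(R_A(x))^{-\alpha}, \tag{5}$$

where $R_A(x)$ is the $A$-cell of $x$. As $\nu(R_A(x))\ge\nu(x)/\mu(x)$, equation (5) forces $\nu\le\mu$. All cells then have mass at most $n$, and (5) gives $\nu(x)\ge n^{-\tau}\ge1/n$.

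Inserting (5) gives $\Psi_S(\nu)\le2\nu(S)$. On the other hand, $h(t)\ge-t\log n$ for $t\le n$, so

$$\Psi_\Omega(n^{-\tau}\mu)\ge w(1+\tau\log n)-\tau w\log n-w/2=w/2 .$$

Hence $\nu(S)\ge w/4$.

Let $g(s,t)=s\log(s/t)-s+t=h(t)+h'(t)(s-t)-h(s)$. The gradient of $\Psi_S$ vanishes at $\nu$. By the log-sum inequality, every $\nu'\ge0$ on $S$ therefore satisfies

$$\Psi_S(\nu)-\Psi_S(\nu')\le2\sum_xg(\nu'(x),\nu(x)). \tag{6}$$

Replacing $S$ by the support of $\nu'$ can only split cells and lower the last term of the penalty. As $h$ is subadditive, this does not lower the value at $\nu'$.

Deleting an $\{i\}$-cell $R$ loses at most $2\nu(R)$ by (6), and gains at least $\pi_i$. So $\nu(R)\ge\pi_i/2$.

To prove (3), put $a=\nu(W\cap W')/\nu(R)$ and $u=\nu(W\cup W')/\nu(R)$. We may assume $0<a\le u\le1/4$. Let $t=(2a)^{-\alpha/6}\ge1$. Define $\nu'=t\nu$ on $W\cap W'$, $\nu'=0$ on $W\triangle W'$, and $\nu'=\nu$ elsewhere. By (6) the loss is at most $2\nu(R)(u+at\log t)$.

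On the new support, $W\cap W'$ is the trace of both $W$ and $W'$. It is therefore a union of $\{i\}$-cells for every $i\in A\cup A'$, and it splits off from $R$. Since $h(x)+h(y)-h(x+y)\ge x\log(y/x)$, the gain is at least $\alpha\nu(R)\,at\log(1/(2at))$. Maximality yields

$$2u\ge at\Big(\alpha\log\frac1{2a}-3\log t\Big)=\frac\alpha2\,at\log\frac1{2a}\ge ca^{1-\alpha/6}.$$

This implies (3) with $\kappa=\alpha/6$. $\square$

**Proof of Lemma 4.2:**
Let $w_A$ be the total mass of the added $A$-cells. Mass at least $\delta_Aw_A$ of these cells was already covered by seeds or earlier cells when they were added. The seeds account for at most $z$. Earlier $A'$-cells account for nothing if $A'\supset A$, and for at most $w_{A'}$ if $A'\subsetneq A$.

Let $A,A'$ be incomparable and $B=A\cup A'$. In a $B$-cell $R$, consider the last added $A$-cell $R'$, if there is one. Just before its addition, $R\not\subset\Delta$, so $\nu(R\cap\Delta)<\delta_B\nu(R)$ by the rule in (b). Hence $\nu(R')\le(\delta_B/\delta_A)\nu(R)$.

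Let $W$ be the union of the added $A$-cells in $R$, and $W'$ the union of the $A'$-cells in $R$ added before $R'$. Then $\nu(W\cup W')/\nu(R)\le2\delta_B/\delta_A\le\delta_B^{1/2}$. Apply (3) and sum over $R$. Altogether,

$$\delta_Aw_A\le z+\sum_{A'\subsetneq A}w_{A'}+\sum_{A'\text{ incomparable with }A}C_0\,\delta_{A\cup A'}^{\kappa/2}(w_A+w_{A'}).$$

We have $\delta_A\le\delta_{A'}^3$ in the first sum, and $\delta_{A\cup A'}^{\kappa/2}\le\min(\delta_A,\delta_{A'})^3$ in the second. Thus $\rho=\max_A\delta_A^2w_A$ satisfies $\rho\le z+2^{L+1}C_0\delta\rho\le z+\rho/2$. So $w_A\le2z\delta_A^{-2}$, and the bound follows from $\nu(\Delta)\le z+\sum_Aw_A$. The last assertion holds because $\delta_A\le\delta$. $\square$

**Proof of Lemma 4.3:**
We work in one $B$-cell, with $B=A\cup A'$ in (ii), and normalise its mass to 1. After division by moderate factors, the given operators have norm at most 1 on $L_1$ and $L_\infty$, and $\Lambda=1$ in (4). Let $\kappa\le1$ be a common exponent for (3) and (4). Put $u=\nu(U)$.

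(i) Let $K\in\mathcal K_B$ and $X\in\mathcal L_B$. The function $|X|1_U$ is at most 1, and it exceeds $s\le1$ on a set $F$ of mass at most $u/s$. Applying (4) to $U\cup F$ gives

$$\langle1_U,|KX|1_U\rangle\le su+(2u/s)^{1+\kappa}.$$

Take $s=u^{\kappa/3}$.

(ii) Let $K\in\mathcal K_A$ and $K'\in\mathcal K_{A'}$. Put $g=|K|^*1_U$, $g'=|K'|1_U$, $F=\{g>s\}$ and $F'=\{g'>s\}$. Then

$$\langle1_U,|KK'|1_U\rangle\le\int gg'\,d\nu\le2su+\nu(F\cap F').$$

Let $W$ be the union of the $A$-cells in which $U$ has relative mass above $t$, so that $\nu(W)\le u/t$. For any other $A$-cell $R$ we have $\nu(F\cap R)\le\nu(U\cap R)/s$. Hence (4), applied to $(U\cup F)\cap R$, gives

$$s\,\nu(F\cap R)\le\langle1_{U\cap R},|K|1_{F\cap R}\rangle\le4s^{-2}t^\kappa\nu(U\cap R).$$

Thus $\nu(F\setminus W)\le4s^{-3}t^\kappa u$. Define $W'$ in the same way from $A'$-cells. By (3),

$$\nu(F\cap F')\le8s^{-3}t^\kappa u+C_0(2u/t)^{1+\kappa}.$$

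The choice $t=u^{\kappa/4}$, $s=t^{\kappa/4}$ gives (4) with exponent $\kappa^2/16$.

(iii) Let $p=(2+\kappa)/(1+\kappa)$, whose conjugate exponent is $(1+\kappa)p$. For sets $U,U'$ of masses $u,u'$,

$$\langle1_U,|K|1_{U'}\rangle\le\min\{u,u',(u+u')^{1+\kappa}\}\le4(uu')^{1/p}.$$

Atoms have mass at least $n^{-2}$, so Markov's inequality gives $\int_0^\infty\nu(|f|>t)^{1/p}dt\le(1+2\log n)\|f\|_p$. Integrating over level sets, we find that $K$ maps $L_p$ to $L_{(1+\kappa)p}$ with norm at most $4(1+2\log n)^2$.

By Riesz–Thorin interpolation with $L_\infty$, the same bound holds from $L_r$ to $L_{(1+\kappa)r}$ for all $r\ge p$. Starting from $r=2$, we reach an exponent $r\ge\log n$ after $k\le C\log\log n$ steps. For that exponent $\|\cdot\|_\infty\le e^2\|\cdot\|_r$. The $k$-th powers of all the factors involved are moderate.

(iv) By (i), $K^*K\in\mathcal K_B$. By (iii), $(K^*K)^k$ has Hilbert–Schmidt norm at most $\Lambda$ on each cell. So at most $\Lambda^2c^{-4k}$ singular values of $K$ on the cell exceed $c$. $\square$

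### 6.2 Proofs of the results of Section 5

**Proof of Lemma 5.2:**
Let $z$ lie on the boundary of the rectangle $\gamma/2\le\operatorname{Re}z\le2^L+1$, $|\operatorname{Im}z|\le1$. Put $G_A=(\Sigma_A-z)^{-1}$, so that $\|G_A\|\le4/\gamma$. We show by induction on $|B|$ that $G_B\in\mathcal L_B$, uniformly in $z$.

Start from
$$G_B=-z^{-1}I+z^{-1}\sum_{A\subset B}P_AG_B.$$
Whenever a term $KG_B$ with $K\in\mathcal K_A$ and $A\subsetneq B$ occurs, use the resolvent identity

$$KG_B=KG_A-\sum_{A'\subset B,\ A'\not\subset A}KG_AP_{A'}\,G_B .$$

By the induction hypothesis and Lemma 4.3, $KG_A\in\mathcal K_A$ and $KG_AP_{A'}\in\mathcal K_{A\cup A'}$. The index set grows strictly. After at most $L$ rounds we have $G_B=X+KG_B$ with $X\in\mathcal L_B$ and $K\in\mathcal K_B$. Therefore

$$G_B=\sum_{i<k}K^iX+K^kG_B .$$

With $k$ from Lemma 4.3(iii), both terms have moderate norm on $L_\infty$. The kernel of $G_B$ is symmetric, so the same holds on $L_1$. This completes the induction. The lemma follows from Cauchy's formula for the functions $1$, $z^{-1/2}$ and $z^{-1}$. $\square$

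**Proof of Lemma 5.3:**
For $A'\subset A\subsetneq B$, the identity $\Pi_A=\Sigma_A^+\Sigma_A$ gives

$$P_{A'}=P_{A'}(I-\Pi_A)+P_{A'}\Sigma_A^+\Sigma-\sum_{A''\subsetneq B,\ A''\not\subset A}P_{A'}\Sigma_A^+P_{A''}. \tag{7}$$

The first term has norm at most $\sqrt\zeta$, because $P_{A'}\le\Sigma_A$.

Start from $P_A=P_AP_A$. Insert (7) into every term $KP_{A'}$ with $K\in\mathcal K_A$ and $A'\subset A\subsetneq B$. The last sum in (7) produces terms $K'P_{A''}$ with $K'=-KP_{A'}\Sigma_A^+P_{A''}$. By Lemmas 4.3 and 5.2, $K'\in\mathcal K_{A\cup A''}$. After at most $L$ rounds we obtain operators $K_{AA'}\in\mathcal K_B$ with

$$\Big\|P_Af-\sum_{A'\subsetneq B}K_{AA'}P_{A'}f\Big\|\le\Lambda\big(\|\Sigma f\|+\sqrt\zeta\,\|f\|\big),\qquad A\subsetneq B .$$

Fix a $B$-cell, and let $f$ belong to the spectral subspace of $\Sigma$ for $(n\zeta,\gamma_1)$ on that cell. The vector $y=(P_Af)_{A\subsetneq B}$ satisfies $\|y\|^2=\langle\Sigma f,f\rangle$. Hence the block operator $\mathbf K=(K_{AA'})$ satisfies

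$$\|y-\mathbf Ky\|\le\Lambda(\gamma_1^{1/2}+n^{-1/2})\|y\|\le\|y\|/2$$

for a suitable moderate $1/\gamma_1$. By Lemma 4.3(iv), $\mathbf K$ is within $1/4$ of an operator of moderate rank $q$. That operator is injective on the space of these $y$, and $f\mapsto y$ is injective. So the spectral subspace has dimension at most $q$. $\square$

**Proof of Proposition 5.4:**
Decrease $\gamma$ so that $\gamma\le\gamma_1$. Put $\zeta_0=n\zeta$ and $\zeta_1=n^3\zeta$. Let $\Lambda_0$ be a flatness constant for all $P_A$, $A\in\mathcal D$. Choose $\delta$ admissible in Lemma 4.2, with $1/\delta$ moderate and $2^L\delta\Lambda_0\le\gamma/4$.

*Step 1: restriction to a clean set.* Let $\chi$ be the indicator of any $\delta$-clean set $S'$. If $g$ lies in the range of $P_A$ and is supported on $A$-cells meeting $S'$, flatness gives

$$\|(1-\chi)g\|^2\le\delta\Lambda_0\|g\|^2. \tag{8}$$

Hence the projection $P_A'$ onto $\chi\operatorname{ran}P_A$ satisfies

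$$\chi P_A\chi\le P_A'\le2\chi P_A\chi . \tag{9}$$

It is flat on $S'$, and $P'_{\{i\}}$ is the new conditional expectation.

Let $\Sigma'$ be either $\Sigma$ or one of the $\Sigma_A$, $A\in\mathcal D$. Let $Q$ be its spectral projection for $(\zeta_0,\gamma)$, and put $T=\chi\Sigma'\chi$. Take $f$ in the spectral subspace of $T$ for $[4\zeta_0,\gamma/4]$. Then $f=\chi f$, so (8) applies to each $P_Af$. By Cauchy–Schwarz,

$$\|\Sigma'f\|^2=\|Tf\|^2+\|(1-\chi)\Sigma'f\|^2\le\tfrac\gamma2\langle\Sigma'f,f\rangle .$$

Splitting the spectrum of $\Sigma'$ into three parts gives

$$\langle\Sigma'f,f\rangle\le\zeta_0\|f\|^2+\|Q\Sigma'^{1/2}f\|^2+\gamma^{-1}\|\Sigma'f\|^2 .$$

The first and last terms on the right are at most $1/4$ and $1/2$ of the left side. Thus

$$\|Q\Sigma'^{1/2}f\|\ge\tfrac12\|\Sigma'^{1/2}f\|. \tag{10}$$

For $\Sigma'=\Sigma_A$ we have $Q=0$, so $T$ has no eigenvalue in $[4\zeta_0,\gamma/4]$. By (9) and the min–max principle, the $P_A'$ form a stable system on $\mathcal D$ with tolerance $n^4\zeta$.

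From now on $\Sigma'=\Sigma$. Then $Q$ is $B$-local and has rank at most $q$ on each $B$-cell.

*Step 2: choice of the clean set.* Let $\mathbb S$ be the set of powers of two in $[\zeta_1,1]$, so that $\#\mathbb S\le C\log n$. Define $v_x$ by $\langle v_x,u\rangle=(\Sigma^{1/2}u)(x)$. For a deleted set $\Delta$, put $\chi=1_{S\setminus\Delta}$ and

$$\Gamma=\Sigma^{1/2}\chi\Sigma^{1/2}=\sum_{x\notin\Delta}\nu(x)\,v_x\otimes v_x .$$

For each $B$-cell $R$ consider the potential

$$\phi_R=\sum_{s\in\mathbb S}s\operatorname{tr}\big(1_RQ(\Gamma+s)^{-1}\big)\in[0,\ q\,\#\mathbb S].$$

It never decreases when points are deleted. By the Sherman–Morrison formula, deleting $x\in R$ increases it by at least $\nu(x)\sum_ss\|Q(\Gamma+s)^{-1}v_x\|^2$.

Run the process of Lemma 4.2 as follows. Perform a step (b) whenever one is available. Otherwise take as a seed any $x\notin\Delta$ for which

$$s\|Q(\Gamma+s)^{-1}v_x\|^2>\Lambda_1/\nu(R)\quad\text{for some }s\in\mathbb S,$$

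where $R$ is the $B$-cell of $x$. Stop when there is no such point.

By the bound on $\phi_R$, the seeds in $R$ have total mass at most $q\,\#\mathbb S\,\nu(R)/\Lambda_1$. Lemma 4.2 shows that for a suitable moderate $\Lambda_1$ the final set $S'=S\setminus\Delta$ retains at least half of the mass. It is $\delta$-clean.

Since $\chi\Sigma^{1/2}(\Gamma+s)^{-1}=(T+s)^{-1}\chi\Sigma^{1/2}$, the stopping rule gives

$$\big\|\sqrt s\,(T+s)^{-1}\chi\Sigma^{1/2}u\big\|_\infty\le(\Lambda_1/\nu(R))^{1/2}\|u\| \tag{11}$$

for $s\in\mathbb S$ and all $u\in\operatorname{ran}Q$ supported in $R$.

*Step 3: the new projection.* Work in a $B$-cell $R$ which meets $S'$. Let $(f_a)$ be an orthonormal eigenbasis of the spectral subspace of $T$ for $[4\zeta_0,\gamma/4]$, with eigenvalues $\lambda_a$. The functions $e_a=\lambda_a^{-1/2}\Sigma^{1/2}f_a$ are orthonormal. By (10), the Gram matrix of the $Qe_a$ is at least $I/4$. So there are at most $q$ of them, and there are $u_a\in\operatorname{ran}Q$ with $\langle u_a,e_{a'}\rangle=\delta_{aa'}$ and $\|u_a\|\le2$.

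For each $a$ with $\lambda_a\ge\zeta_1$, choose $s\in\mathbb S\cap[\lambda_a,2\lambda_a)$ and put

$$g_a=\sqrt s\,(T+s)^{-1}\chi\Sigma^{1/2}u_a .$$

The singular values of the operator applied to $u_a$ are $\sqrt{s\lambda}/(\lambda+s)\le1/2$, where $\lambda$ runs through the eigenvalues of $T$. Hence $\|g_a\|\le1$, $\langle g_a,f_a\rangle\ge1/3$, and $\langle g_a,f_{a'}\rangle=0$ for $a'\ne a$.

The component of $g_a$ belonging to eigenvalues below $4\zeta_0$ has norm at most $2(4\zeta_0/\zeta_1)^{1/2}=4/n$. Since $\nu(x)\ge n^{-2}\nu(R)$, it is bounded pointwise by $4\nu(R)^{-1/2}$. Remove this component and divide by $\langle g_a,f_a\rangle$. By (11), we obtain functions

$$\varphi_a=f_a+r_a,\qquad\|\varphi_a\|\le3,\qquad\|\varphi_a\|_\infty\le\Lambda\nu(R)^{-1/2},$$

with $r_a$ in the spectral subspace of $T$ above $\gamma/4$.

On $R\cap S'$ let $P_B'$ be the projection onto the span of the $\varphi_a$. Their Gram matrix is at least $I$. So $P_B'\le\sum_a\varphi_a\otimes\varphi_a$, and $P_B'$ is flat.

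Let $\mathcal H$ be the spectral subspace of $T$ for $[\zeta_1,\infty)$. It contains the range of $P_B'$. Thus $T+P_B'$ leaves $\mathcal H$ invariant and is at most $\zeta_1$ on $\mathcal H^\perp$. For $f\in\mathcal H$, let $f'$ be its component above $\gamma/4$. Then $\|f'\|^2\le4\gamma^{-1}\langle Tf,f\rangle$, and

$$|\langle f,f_a\rangle|\le|\langle f,\varphi_a\rangle|+|\langle f',r_a\rangle|\le3\|P_B'f\|+3\|f'\|.$$

Summing over at most $q$ indices gives $\|f\|^2\le\Lambda\langle(T+P_B')f,f\rangle$.

By (9), the operator $\sum_{A\subset B}P_A'$ lies between $T+P_B'$ and $2(T+P_B')$. By the min–max principle it has no eigenvalue in $(2\zeta_1,1/\Lambda)$. Finally, $2\zeta_1\le n^4\zeta$. $\square$

### 6.3 Proofs of the results of Section 3

**Proof of Proposition 3.3:**
Start with the structure of Lemma 4.1. The $E_i$ form a stable system on the singletons, with $\gamma=1$ and tolerance $n^{-21-4\cdot2^L}$. Apply Proposition 5.4 fewer than $2^L$ times, restricting $\nu$ to $S'$ each time. We obtain an expanding structure and a stable system on all sets $A$, with tolerance $\zeta\le n^{-21}$.

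Each application at most halves the total mass and the mass of any surviving cell. So $\nu(\Omega)\ge cw$. For $A\subset B$ there are at most $M_B$ $A$-cells, each of mass at least $cw/M_B$.

Choose an orthonormal basis of $\operatorname{ran}P_A$ cell by cell. On a cell $R$ it has at most $\Lambda$ elements, each bounded by $(\Lambda/\nu(R))^{1/2}$. Let $\Phi_Bf$ list the inner products of $\Sigma_B^{-1/2}\Pi_Bf$ with these functions, for all $A\subset B$. Since $\sum_{A\subset B}P_A=\Sigma_B$, we have $\Phi_B^*\Phi_B=\Pi_B$.

Assertions (i) and (ii) follow from Lemma 5.2. For (iii), note that $E_i\le\Sigma_B$ and $\gamma\Pi_A\le\Sigma_A\le\Sigma_B$, while $\Sigma_B\le\zeta$ on the kernel of $\Pi_B$. Both norms are therefore at most $(\zeta/\gamma)^{1/2}\le n^{-10}$. $\square$

**Proof of Theorem 3.1:**
Fix an integer $J\ge(d+1)/\eta$ and put

$$b=\lceil N^{1/(J+1)}\rceil,\qquad n=N^2,\qquad\tau=\frac1{4(J+1)},\qquad L=\binom{J+d}{d}.$$

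Then $n^\tau\le b^{1/2}$. We may assume that $N$ is large, because $\mathcal R_\varepsilon(m)\le V(m)\|m\|_\infty$ in every basis.

*Step 1: decomposition of the design.* Give each index the mass $N$, so that the total mass is $n$. Repeat the following steps until nothing is left.

1. Move all atoms of mass below 1 to a remainder $\mu_*$, and call the rest $\mu$.
2. Build from $\mu$ the $L$ partitions $\mathcal P_{\mathbf j}$ with $|\mathbf j|\le J$.
3. Apply Proposition 3.3 and subtract the resulting $\nu$ from $\mu$.

Each round removes a fraction at least $cn^{-\tau}$ of the mass. So there are at most $Cn^\tau\log n\le\Lambda b^{1/2}$ rounds. The initial measure equals $\mu_*+\sum\nu$, and $\mu_*$ has total mass at most $N$.

*Step 2: one round.* Write $\Phi_j$ and $\Pi_j$ for the operators belonging to $B=\{\mathbf j:|\mathbf j|\le j\}$, for which $M_B=(2b)^j$. Put $D_{-1}=I$ and $D_j=(I-\Pi_j)D_{j-1}$. By Pythagoras' theorem,

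$$\|f\|_{L_2(\nu)}^2=\sum_{j=0}^J\|\Phi_jD_{j-1}f\|_{\ell_2}^2+\|D_Jf\|_{L_2(\nu)}^2 . \tag{12}$$

Proposition 3.3(iii) and induction give $\|D_j-(I-\Pi_j)\|\le jn^{-10}$.

The function $1_{O_j}$ of Lemma 2.1 is a sum of at most $L$ indicators, each measurable for one partition with $|\mathbf j|\le j$. Hence $\|D_j1_{O_j}\|_{L_1(\nu)}\le Cn^{-10}\nu(\Omega)$. Applying Proposition 3.3(ii) to $1_O-1_{O_j}$, we obtain

$$\|D_j1_O\|_{L_1(\nu)}\le\Lambda b^{d-1-j}\mu(\Omega),\qquad-1\le j\le J, \tag{13}$$

the case $j=-1$ being trivial. By linearity, Proposition 3.3(i) and $\mu(\Omega)\le n$,

$$\|\Phi_jD_{j-1}m\|_{\ell_1}\le\Lambda\,n^{1/2}\,b^{d+1/4-j/2}\,V(m). \tag{14}$$

Moreover, (13), Proposition 3.3(ii) and $b^{J+1}\ge N$ give

$$\|D_Jm\|_{L_2(\nu)}^2\le\|D_Jm\|_{L_1(\nu)}\|D_Jm\|_{L_\infty(\nu)}\le\Lambda\,n\,b^d\,V(m)\|m\|_\infty/N. \tag{15}$$

*Step 3: the basis.* Let $\Phi^{(j)}f$ collect the vectors $n^{-1/2}\Phi_jD_{j-1}f$ from all rounds. It has at most $\Lambda b^{j+1/2}\le b^{j+1}$ entries, and by (14)

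$$\|\Phi^{(j)}m\|_{\ell_1}\le b^{d+1-j/2}V(m).$$

The total number of entries for $0\le j\le J$ is at most $\Lambda b^{J+1/2}\le N$. Appending zeros, we obtain a map $\Phi:L_2(d\widehat F_N)\to\ell_2^N$. By (12) it is a contraction. By (15) and the bound on $\mu_*$,

$$\|m\|_N^2-\|\Phi m\|_{\ell_2}^2\le b^{d+1}V(m)\|m\|_\infty/N .$$

Write $\Phi=\Theta F$, where $F=(\Phi^*\Phi)^{1/2}$ and $\Theta$ is an isometry onto $\ell_2^N$. Since $0\le F\le I$, we have $(I-F)^2\le I-F^2$. Therefore

$$\|\Theta m-\Phi m\|_{\ell_2}^2\le b^{d+1}V(m)\|m\|_\infty/N .$$

Let $\psi_k$ be the preimage under $\Theta$ of the $k$-th unit vector, so that $\Theta m$ is the coefficient vector of $m$. The construction has used only the orderings.

Using $\min\{(x+y)^2,\varepsilon^2\}\le2\min\{x^2,\varepsilon^2\}+2y^2$, we get

$$\mathcal R_\varepsilon(m)\le2\sum_{j=0}^J\min\big\{b^{j+1}\varepsilon^2,\ \varepsilon b^{d+1-j/2}V(m)\big\}+2b^{d+1}V(m)\|m\|_\infty/N .$$

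As $\min\{x,y\}\le x^{1/3}y^{2/3}$, each minimum is at most $b^{d+1}V(m)^{2/3}\varepsilon^{4/3}$. Finally, $b^{d+1}\le2^{d+1}N^\eta$. $\square$

**Proof of Corollary 3.2:**
Under (A1), Theorem 1 of [DJ94] states that

$$\mathcal E\|\widehat m-m\|_N^2\le(2\log N+1)\big(\sigma^2/N+\mathcal R_{\sigma/\sqrt N}(m)\big).$$

Under (A2), let $\xi_k=\langle Z,\psi_k\rangle_N$. The Marcinkiewicz–Zygmund inequality gives $\mathcal E|\xi_k|^p\le C_p'N^{-p/2}$ for $p\ge2$. The error in the $k$-th coefficient is at most $\min\{|\langle m,\psi_k\rangle_N|,2\lambda\}$ if $|\xi_k|\le\lambda$, and at most $2|\xi_k|$ otherwise. So the risk is at most $4\mathcal R_\lambda(m)+4C_p'N^{-\eta(p-2)/4}$, and we take $p$ large.

In both cases,

$$\mathcal E\|\widehat m-m\|_N^2\le CN^{\eta/2}\big(N^{-1}+\mathcal R_{N^{-1/2}}(m)\big).$$

Theorem 3.1, with $\eta/2$ in place of $\eta$, gives (i).

For (ii), let $k=\lceil N^{1/(2\beta+s)}\rceil$ and $\bar m(x)=m(\lceil kx\rceil/k)$, rounding each coordinate. Then $\|m-\bar m\|_\infty\le Ck^{-\beta}$. Apart from its value at $\mathbf 1$, each component has at most $(k+1)^s$ mixed differences on the grid, each of size at most $Ck^{-\beta}$. Hence $V(\bar m)\le Ck^{s-\beta}\le CNk^{-3\beta}$. By Theorem 3.1,

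$$\mathcal R_{N^{-1/2}}(m)\le2\mathcal R_{N^{-1/2}}(\bar m)+2\|m-\bar m\|_N^2\le CN^{\eta/2}k^{-2\beta},$$

which proves (ii). $\square$
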